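# Smoothness versus Real-Time Cost in Trees of Local Gaussian Processes with Log-Concave Gates and Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally growing trees of Gaussian processes (LoG-GPs) blend neighbouring experts to obtain a continuous model in polylogarithmic time. We determine how smooth the blending weights can be. Consider standard Gaussian inputs in $\mathbb R^d$ and any tree with log-concave gates whose leaves have probability at most $e^{-k}$. Suppose that routing a sample takes $D$ gate evaluations on average and that the routing entropy $H$ satisfies $1+H\le k/32$. We prove that the expected total gradient of the leaf weights is

$$\Omega\Big(\sqrt k+\frac{k}{\sqrt{(1+H)\log D}}\Big).$$

A construction attains this order when $d\ge Ck$ and the budgets allow $D\ge Ck^2$ and two active leaves. For $d\ge Ck$, prediction time $e^{\Theta(\sqrt k)}$ is therefore necessary and sufficient to reach the isoperimetric optimum $\sqrt k$.

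We also bound the predictions of binary LoG-GPs trained on $N$ Gaussian inputs with $d\le\sqrt N$. We assume fixed leaf capacity and signal-to-noise ratio, polylogarithmic height, splits that ignore the targets, and a model that explains half of the prior variance. A bounded mean square gradient then requires $\Omega(\log^2N/(\log\log N)^2)$ active experts.

## A. Introduction

The LoG-GP of Lederer et al. (2021) stores a small Gaussian process (GP) in each leaf of a tree. Samples are routed by random gates, and the routing probabilities also weight the predictions. Overlapping gates make the model continuous. Provided that few leaves are active at each input, their Theorems 3.1 and 3.2 give updates in $O_p(\log N)$ and predictions in $O_p(\log^2N)$ operations.

These two aims conflict. Narrow overlaps keep few leaves active, but the model then moves steeply from one expert to the next, which is undesirable inside a feedback controller. One might hope to remove the conflict with oblique splits, more children per node, other gate shapes or a better growth rule.

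We determine how much such changes can achieve for Gaussian inputs and log-concave gates. The measure of smoothness is the *roughness* $\mathbb E\sum_m|\nabla\omega_m|$ of the leaf weights. For leaves of probability $N^{-\Theta(1)}$ and dimension at least a large multiple of $\log N$, Theorems C.1 and C.3 give the following orders.

| Budget | Least roughness |
|---|---|
| Two active leaves on average, update time $\log^BN$, fixed $B>2$ | $\log N/\sqrt{\log\log N}$ |
| Prediction time $\log^BN$, fixed $B>3$ | $\log N/\log\log N$ |
| Prediction time $\exp(\Theta(\sqrt{\log N}))$ | $\sqrt{\log N}$ |

The last order is optimal for arbitrary weights with few active experts, whether or not they come from a tree. At polylogarithmic cost, trees thus lose almost a square.

The loss carries over to the GP predictions. Under the conditions listed in the abstract, a prediction time of $o(\log^2N/(\log\log N)^2)$ forces the mean square gradient of the model to diverge (Corollary C.2).

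## B. Related Work

Earlier results fall into two groups: those on gated models and those on the boundary of a partition.

### B.1. Trees with Overlapping Cells

Products of gates along a tree go back to hierarchical mixtures of experts (Jordan & Jacobs, 1994). Gates that reach zero permit conditional computation, as in the smooth-step trees of Hazimeh et al. (2020) and in LoG-GPs. Spill trees use overlapping splits for nearest neighbour search (Dasgupta & Sinha, 2015). Recent work studies routing boundaries and their smoothing in sparse mixtures of experts (Rastegar, 2026; Tran Huu et al., 2026). To our knowledge, none of these works bounds the roughness of all trees of a given cost from below.

### B.2. Isoperimetry of Partitions

Gaussian isoperimetry gives surface area $\Omega(\sqrt k)$ for a partition into cells of probability $e^{-k}$. This is the best earlier bound that we know of for our problem.

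The Euclidean analogue is the gap between cubes, with area $\Theta(d)$, and balls, with area $\Theta(\sqrt d)$. Kindler et al. (2008) closed this gap with a tiling, and Naor & Regev (2023) nearly closed it with convex tiles. Convexity of the cells alone is thus not a serious obstruction.

The closest results restrict the partition in other ways. Braverman & Minzer (2021) prove that permutation-symmetric tiles have optimal area $\Theta(d/\sqrt{\log d})$. Andoni et al. (2015) bound the quality of a spherical hash in terms of its number of parts. We restrict the cost of routing, and we allow adaptive splits and soft boundaries.

Several of our tools are borrowed. Passing from noise sensitivity to gradients follows Pisier (1986) and Ledoux (1994). Lemma C.1 uses the conductance method of Lovász (1999), with a logarithmic gain as in Chen et al. (2020). The construction combines random halfspaces (Nazarov, 2003) with squared-sine profiles (Kindler et al., 2008). The new step is a Kraft-type inequality, (10) below, which accounts for hard cuts, soft cuts and unbalanced cuts simultaneously.

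## C. Theoretical Results and Proofs

Throughout, $X\sim\gamma=\mathcal N(0,\mathbf I_d)$ and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $c,C>0$ are absolute constants that may change between lines.

### C.1. Gated Trees and Their Cost

A gated tree is a finite rooted tree with at least two leaves, in which each internal node $v$ has $K_v\ge2$ children. Each child $u$ carries a gate $p_u:\mathbb R^d\to[0,1]$, and the gates of siblings sum to one. The weight $\omega_v$ is the product of the gates on the path to $v$. Leaves are indexed by $m$.

**Assumption C.1.** *All gates are log-concave and locally Lipschitz.*

This covers the saturating linear gates $\xi(x)=\min\{1,\max\{0,\langle g,x\rangle+g_0\}\}$ and $1-\xi$ used in LoG-GPs, in any orientation. It also covers their stick-breaking products, as well as logistic and softmax gates with affine scores. The tree is fixed in what follows, so it may have been fitted to data in any way.

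Let $D_m$ be the sum of $K_v$ over the proper ancestors $v$ of $m$. We define

$$
\begin{aligned}
R&=\mathbb E\sum_m|\nabla\omega_m(X)| &&\text{(roughness)},\\
D&=\mathbb E\sum_m\omega_m(X)D_m &&\text{(update cost)},\\
A&=\mathbb E\,\#\{m:\omega_m(X)>0\} &&\text{(active leaves)},\\
H&=-\mathbb E\sum_m\omega_m(X)\log\omega_m(X) &&\text{(routing entropy)},\\
T&=\mathbb E\sum_{v\text{ internal}}K_v\mathbf 1\{\omega_v(X)>0\} &&\text{(prediction cost)}.
\end{aligned}
$$

Then $D\ge2$, $T\ge\max\{A,D\}$, and $H\le\log A$ by Jensen's inequality. A leaf is *light* if its mass $\mathbb E\omega_m(X)$ is at most $e^{-k}$. We write $\zeta$ for the total mass of the other leaves.

**Assumption C.2.** *The tree has resolution $k$, meaning that $\zeta\le1/8$.*

Lemma C.5 shows that bounded leaf capacity gives LoG-GPs a resolution of order $\log N$.

We use the following standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A probability measure $\nu$ with a log-concave density relative to $\mathcal N(x_0,\tau^2\mathbf I)$ has covariance at most $\tau^2\mathbf I$ (Brascamp & Lieb, 1976). If $\tau=1$, the open $r$-neighbourhood $U^r$ of a Borel set $U$ satisfies

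$$\Phi^{-1}(\nu(U^r))\ge\Phi^{-1}(\nu(U))+r,\tag{1}$$

where $\Phi$ is the normal distribution function (Bakry & Ledoux, 1996). The profile $I=\Phi'\circ\Phi^{-1}$ obeys

$$I(s)\ge cs\sqrt{\log(e/s)},\qquad 0<s\le27/32.\tag{2}$$

By (1) and the coarea formula, a locally Lipschitz $g:\mathbb R^d\to[0,1]$ satisfies

$$\mathbb E|\nabla g(X)|\ge\int_0^1I(\gamma(g>s))\,ds.\tag{3}$$

Finally, let $X_\theta=X\cos\theta+Z\sin\theta$ with an independent $Z\sim\gamma$. The derivative of $X_\theta$ in $\theta$ is standard Gaussian and independent of $X_\theta$. Integrating in $\theta$ gives, for locally Lipschitz $g$,

$$\mathbb E|g(X)-g(X_\theta)|\le\theta\,\mathbb E|\nabla g(X)|.\tag{4}$$

### C.2. Routing Two Nearby Inputs

We follow the pair $(X,X_\theta)$ down the tree and show that it is soon separated. At a node, the law of the pair is reweighted by a log-concave function. We therefore call $(Y,Y')$ a *tilted pair* if its law is proportional to $\psi(x)\psi(x')$ times the law of $(X,X_\theta)$, for a log-concave $\psi:\mathbb R^d\to[0,1]$ with positive integral. Such a pair is exchangeable. The first lemma shows that no tilt can prevent it from crossing a cut.

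**Lemma C.1.** *Let $0<\theta\le1$, and let $(Y,Y')$ be a tilted pair with marginal $\nu$. If $S$ is Borel and $s=\nu(S)\in(0,3/4]$, then*

$$Q:=P(Y\in S,\,Y'\notin S)\ge cs\min\{1,\theta\sqrt{\log(e/s)}\}.$$

*Proof.* The density of $\nu$ relative to $\gamma$ is proportional to $\psi(x)\,\mathbb E\psi(x\cos\theta+Z\sin\theta)$. This is log-concave, so (1) applies to $\nu$.

Given $Y=x$, the variable $Y'$ has density proportional to $\psi$ relative to $\mathcal N(x\cos\theta,\sin^2\theta\,\mathbf I)$. This defines a smooth function $g(x)=P(Y'\in S\mid Y=x)$ on all of $\mathbb R^d$, with

$$\nabla g(x)=\frac{\cos\theta}{\sin^2\theta}\operatorname{Cov}\big(\mathbf 1_S(Y'),Y'\mid Y=x\big).$$

The covariance bound and the Cauchy–Schwarz inequality give $|\nabla g|\le\frac12\cot\theta\le1/(2\theta)$. Hence $V=\{g>1/3\}$ contains the open $2\theta/3$-neighbourhood of $U=\{g\ge2/3\}$.

By exchangeability, $\int|g-\mathbf 1_S|\,d\nu=2Q$. The integrand exceeds $1/3$ on each of $S\setminus U$, $V\setminus S$ and $V\setminus U$, so each of these sets has measure at most $6Q$.

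If $Q\ge s/48$, the claim holds. Otherwise $7s/8\le\nu(U)\le\nu(V)\le9s/8$, and (1) and (2) yield

$$6Q\ge\nu(V)-\nu(U)\ge\frac{2\theta}{3}\min_{[7s/8,\,9s/8]}I\ge c\theta s\sqrt{\log(e/s)}.\qquad\square$$

A soft gate can avoid separating the pair, but only by adding entropy. To capture both effects, we raise the gate values to a power slightly above $1/2$.

**Lemma C.2.** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $a,\ell\ge1$ and $0<\theta\le(a\ell)^{-1/2}$, and set*

$$b=\frac{1+1/a}{2},\qquad\alpha=\frac{c_0\theta}{\sqrt{a\ell}}.$$

*For a tilted pair and a Borel function $p:\mathbb R^d\to[0,1]$, put $q=\mathbb Ep(Y)$ and $z=\mathbb E[(p(Y)p(Y'))^b]$. Then*

$$z^{1-\alpha}\le(1-\alpha)q+\alpha\mathbf 1\{q>1/2\}+e^{-\ell/2}.\tag{5}$$

*Proof.* Let $\Psi(s,t)=(s+t)/2-(st)^b$ on $[0,1]^2$, so that $q-z=\mathbb E\Psi(p(Y),p(Y'))$. We have

$$\Psi(s,t)\ge\frac{(s-t)^2}{8},\qquad
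\Psi(s,t)\ge\frac{s\mathbf 1\{s\le3/4\}+t\mathbf 1\{t\le3/4\}}{8a}.\tag{6}$$

The first bound follows from $(st)^b\le\sqrt{st}$. The second follows from $(st)^b\le(s^{1+1/a}+t^{1+1/a})/2$ and $1-(3/4)^{1/a}\ge1/(4a)$.

In particular, $z\le q$. If $q>1/2$, then (5) follows from $q^{1-\alpha}\le(1-\alpha)q+\alpha$. If $q<e^{-\ell}$, it follows from $q^{1-\alpha}\le\sqrt q$.

It remains to treat $e^{-\ell}\le q\le1/2$. Put $\beta=\theta\sqrt{\log(e/q)/a}$. Since $\log(e/q)\le2\ell$, we have $\beta\le\sqrt2/a$. The second bound in (6) gives

$$q-z\ge c\beta\,\mathbb E\big[p(Y)\mathbf 1\{p(Y)\le3/4\}\big].\tag{7}$$

To handle the large values of $p$, let $\chi$ clip its argument to $[2/3,3/4]$. Suppose that $s<t$ and $\chi(s)\ne\chi(t)$. Then $s<3/4$ and $t>2/3$. We get $\Psi(s,t)\ge1/(72a)$ from the second bound in (6) if $s\ge1/3$, and from the first if $s<1/3$. Taking the geometric mean with the first bound shows that, for all $s,t$,

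$$\Psi(s,t)\ge\frac{|\chi(s)-\chi(t)|}{24\sqrt a}.$$

Consequently,

$$q-z\ge\frac1{12\sqrt a}\int_{2/3}^{3/4}P\big(p(Y)>r\ge p(Y')\big)\,dr.$$

For these $r$, the measure $\nu(p>r)$ lies between $\nu(p>3/4)$ and $3q/2\le3/4$. Moreover, $\theta\sqrt{\log(e/q)}\le\sqrt2$. Lemma C.1 therefore gives

$$q-z\ge c\beta\,\nu(p>3/4).\tag{8}$$

Adding (7) and (8) yields $z\le q(1-c_1\beta)$ for an absolute $c_1\in(0,1]$. Choose $c_0=c_1/8$. Since $\log(1/q)\le\ell$ and $\ell\ge1$, both $\alpha\log(1/q)$ and $\alpha$ are at most $c_0\beta$. Hence

$$z^{1-\alpha}\le q\exp\big(\alpha\log(1/q)-c_1\beta/2\big)\le qe^{-3\alpha}\le(1-\alpha)q.\qquad\square$$

This estimate multiplies along the branches of the tree. It thereby controls the overlap

$$W(\theta)=\mathbb E\sum_m\min\{\omega_m(X),\omega_m(X_\theta)\}.$$

**Lemma C.3.** *Consider a tree with log-concave gates. Let $t\ge1$, $a=t(1+H)$, $\ell=2\log(tD)$ and $0<\theta\le(a\ell)^{-1/2}$. Then*

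$$W(\theta)\le\zeta+\frac3t+\exp\Big(2-\frac{c_0\theta k}{\sqrt{a\ell}}\Big).\tag{9}$$

*Proof.* Take $b$ and $\alpha$ from Lemma C.2, and define

$$Z_v=\mathbb E\big[(\omega_v(X)\omega_v(X_\theta))^b\big],\qquad\delta=e^{-\ell/2}=\frac1{tD}.$$

Fix an internal node $v$ with $Z_v>0$, and tilt by the log-concave function $\omega_v^b$. For a child $u$, the quantity $z$ associated with $p_u$ equals $Z_u/Z_v$. The quantities $q$ of the children sum to one, so at most one of them exceeds $1/2$. Summing (5) over the children gives

$$\sum_uZ_u^{1-\alpha}\le(1+\delta K_v)Z_v^{1-\alpha}\le e^{\delta K_v}Z_v^{1-\alpha}.$$

This also holds if $Z_v=0$. The root has $Z=1$, so induction over the tree shows that

$$\sum_me^{-\delta D_m}Z_m^{1-\alpha}\le1.\tag{10}$$

Call a leaf *good* if it is light and $D_m\le tD$. A good leaf has $Z_m\le\mathbb E\omega_m(X)\le e^{-k}$, so (10) implies

$$\sum_{m\text{ good}}Z_m\le e^{1-\alpha k}.$$

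By Markov's inequality, the other leaves have total mass at most $\zeta+1/t$.

Write $n_m=\min\{\omega_m(X),\omega_m(X_\theta)\}$. Markov's inequality also gives

$$\mathbb E\sum_m\omega_m(X)\mathbf 1\{\omega_m(X)<e^{-a}\}\le H/a\le1/t,\tag{11}$$

and the same holds for $X_\theta$. The terms with $n_m<e^{-a}$ thus contribute at most $2/t$ to $W(\theta)$. Every other term satisfies

$$n_m\le e\,n_m^{1+1/a}\le e\,(\omega_m(X)\omega_m(X_\theta))^b.$$

Summing this over the good leaves contributes at most $e^{2-\alpha k}$, which proves (9). $\square$

### C.3. Lower Bounds on the Roughness

A small overlap at a small angle requires large gradients. This gives the main result.

**Theorem C.1.** *Consider a tree satisfying Assumptions C.1 and C.2 with $1+H\le k/32$. Then, in every dimension,*

$$R\ge c\Big(\sqrt k+\frac{k}{\sqrt{(1+H)\log D}}\Big).\tag{12}$$

*Proof.* We first show that $R\ge c\sqrt k$. Put $a'=8(1+H)\le k/4$. By (11) with $t=8$ and Assumption C.2,

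$$\sum_{m\text{ light}}\mathbb E\big(\omega_m(X)-\tfrac12e^{-a'}\big)_+\ge\tfrac12\big(\tfrac78-\tfrac18\big)=\tfrac38.$$

For a light leaf and $s\ge e^{-a'}/2$, we have $\gamma(\omega_m>s)\le2e^{a'-k}\le e^{-k/2}$. Hence (2) and (3) give

$$R\ge c\sqrt k\sum_{m\text{ light}}\int_{e^{-a'}/2}^1\gamma(\omega_m>s)\,ds\ge c\sqrt k.$$

Next take $t=12$ in Lemma C.3, so that $a\ell\le C(1+H)\log D$. If $a\ell>c_0k/5$, the second term of (12) is $O(\sqrt k)$ and the claim follows. Otherwise the angle $\theta=5\sqrt{a\ell}/(c_0k)$ is admissible, and

$$W(\theta)\le\tfrac18+\tfrac14+e^{-3}<\tfrac12.$$

By (4),

$$\theta R\ge\mathbb E\sum_m|\omega_m(X)-\omega_m(X_\theta)|=2-2W(\theta)\ge1.$$

Thus $R\ge c_0k/(5\sqrt{a\ell})$. Averaging the two lower bounds proves (12). $\square$

The first step uses neither the tree nor log-concavity. The order $\sqrt k$ is therefore a lower bound for arbitrary weights of this resolution and entropy.

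The proof also applies to hard hyperplane splits, because (3) and (4) hold for polyhedra with Gaussian surface area in place of $\mathbb E|\nabla g|$. In that case $H=0$. A binary hyperplane tree of resolution $k\ge32$ and expected depth $h$ thus has total surface area $\Omega(k/\sqrt{\log(2h)})$.

When the dimension is small relative to $k$, the cells shrink and the bound can be strengthened by rescaling.

**Theorem C.2.** *Consider a tree satisfying Assumption C.1 in which all leaves are light. If $k>3d$ and $1+H\le d/128$, then*

$$R\ge c\,e^{k/d}\Big(\sqrt d+\frac{d}{\sqrt{(1+H)\log D}}\Big).$$

*Proof.* Put $\tau=e^{3-k/d}<1$ and write $X=Y+\tau Z$, with independent $Y\sim\mathcal N(0,(1-\tau^2)\mathbf I)$ and $Z\sim\gamma$. Maximizing a quadratic shows that the density of $\mathcal N(y,\tau^2\mathbf I)$ relative to $\gamma$ is at most

$$\tau^{-d}\exp\Big(\frac{|y|^2}{2(1-\tau^2)}\Big).$$

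Apply Markov's inequality three times. With probability at least $1/4$ over $Y=y$, the exponent above is at most $2d$, the conditional routing entropy is at most $4H$, and the conditional update cost is at most $4D$.

For such $y$, the tree with weights $z\mapsto\omega_m(y+\tau z)$ has leaf masses at most $e^{-k}\tau^{-d}e^{2d}=e^{-d}$. Its roughness is $\tau\,\mathbb E[\sum_m|\nabla\omega_m(X)|\mid Y=y]$. Applying Theorem C.1 with resolution $d$ and averaging over $y$ completes the proof. $\square$

For comparison, cutting each coordinate into $\lceil e^{k/d}\rceil$ equally likely slabs gives a hard tree with surface area $O(de^{k/d})$. In this regime, no tree covered by Theorem C.2 improves on the grid by more than a factor $O(\sqrt{(1+H)\log D})$.

### C.4. Designing Gates that Attain the Bound

Each logarithm in (12) corresponds to a design choice. Nodes with many children gain the factor $\sqrt{\log D}$, and simultaneously soft layers gain the factor $\sqrt{1+H}$. We show that the two gains multiply.

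For continuously differentiable gates, define

$$F=\mathbb E\sum_m\frac{|\nabla\omega_m(X)|^2}{\omega_m(X)},$$

omitting terms of zero weight. The Cauchy–Schwarz inequality gives $R\le\sqrt F$. The gradients of sibling gates sum to zero, so cross terms between levels cancel, and

$$F=\mathbb E\sum_{v\text{ internal}}\omega_v(X)\sum_{u\text{ child of }v}\frac{|\nabla p_u(X)|^2}{p_u(X)}.\tag{13}$$

**Lemma C.4.** *Let $\ell$ be sufficiently large, $0<\eta\le1$, $n=\lceil64\ell\rceil$ and $K=\lceil e^\ell\rceil$. There is a single node on $\mathbb R^n$ with $K+1$ continuously differentiable log-concave gates, each of mass at most $e^{-\ell/4}$, for which $A\le1+C_1\eta$ and $F\le C_1\ell/\eta$. Here $C_1$ is absolute.*

*Proof.* Put $s=\sqrt\ell$ and $o=\eta/s$, and define

$$\xi(z)=\sin^2\Big(\frac\pi2\min\Big\{1,\max\Big\{0,\frac{z-s}{o}\Big\}\Big\}\Big).$$

Both $\xi$ and $1-\xi$ are log-concave and continuously differentiable. On the ramp $(s,s+o)$ we have $\xi'^2/(\xi(1-\xi))=\pi^2/o^2$.

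Draw $g_1,\dots,g_K$ independently from $\mathcal N(0,\mathbf I_n/n)$. With $\xi_j(x)=\xi(\langle g_j,x\rangle)$, set

$$p_j=\xi_j\prod_{i<j}(1-\xi_i)\quad(j\le K),\qquad p_{K+1}=\prod_{i\le K}(1-\xi_i).$$

Let $J(x)$ count the indices $j$ for which $\langle g_j,x\rangle$ is on the ramp and $\langle g_i,x\rangle<s+o$ for all $i<j$. Exactly $1+J(x)$ gates are positive at $x$. Viewing the node as a chain of binary nodes and using (13), we obtain

$$A=1+\mathbb EJ(X),\qquad F\le\frac{\pi^2}{o^2}\max_j|g_j|^2\;\mathbb EJ(X).\tag{14}$$

For fixed $x$, the projections $\langle g_j,x\rangle$ are independent $\mathcal N(0,\rho^2)$ variables with $\rho=|x|/\sqrt n$. Let $r$ be the probability of the ramp and $q$ the probability of $[s+o,\infty)$. Then $\mathbb E_gJ(x)\le\min\{r/q,Kr\}$. There are two cases.

- If $\rho\ge1/2$, the hazard rate of $\mathcal N(0,\rho^2)$ at a point $z$ of the ramp is at most $z/\rho^2+1/\rho\le10s$. Hence $r/q\le e^{10\eta}-1\le C\eta$.
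- If $\rho<1/2$, the density on the ramp is at most $e^{-2\ell}$. Hence $Kr\le\eta$.

Thus $\mathbb E_g\mathbb EJ(X)\le C\eta$.

If $\rho^2\ge3/4$, then $q\ge e^{-(2/3+o(1))\ell}$ as $\ell\to\infty$, so $\mathbb E_gp_{K+1}(x)\le e^{-Kq}\le e^{-\ell}$. Standard chi-square bounds give

$$P(|X|^2<3n/4)\le e^{-n/64},\qquad P(|g_j|^2>2)\le e^{-n/8}.$$

By Markov's inequality and a union bound, some choice of directions satisfies all of

$$\max_j|g_j|^2\le2,\qquad\mathbb EJ(X)\le C\eta,\qquad\mathbb Ep_{K+1}(X)\le8e^{-\ell}\le e^{-\ell/4}.$$

For $j\le K$, we have $\mathbb Ep_j(X)\le P(\langle g_j,X\rangle>s)\le e^{-\ell/4}$. The remaining claims follow from (14). $\square$

Stacking this node on disjoint blocks of coordinates gives the matching tree.

**Theorem C.3.** *Let $k\ge C$, $d\ge Ck$, $\bar A\ge2$ and $\bar D\ge Ck^2$. There is a tree satisfying Assumption C.1 in which all leaves are light, $A\le\bar A$, $D\le\bar D$, $T\le\bar A\bar D$, and*

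$$R\le C\Big(\sqrt k+\frac{k}{\sqrt{\log\bar A\,\log\bar D}}\Big).$$

*Proof.* Choose

$$\ell=\min\{k,\tfrac12\log\bar D\},\qquad L=\lceil4k/\ell\rceil\le5k/\ell,\qquad\eta=\min\Big\{1,\frac{\log\bar A}{C_1L}\Big\}.$$

The tree has $L$ levels. Every node at level $j$ applies the gates of Lemma C.4 to the $j$-th block of $n$ coordinates. This uses at most $325k$ coordinates.

The blocks are independent. Each leaf therefore has mass at most $e^{-L\ell/4}\le e^{-k}$, and $A\le(1+C_1\eta)^L\le\bar A$. Moreover,

$$D=L(K+1)\le15k\sqrt{\bar D}\le\bar D.$$

No level has more active nodes than there are active leaves, so $T\le AD$. Finally, (13) gives

$$R^2\le F\le\frac{C_1L\ell}{\eta}\le C\Big(k+\frac{k^2}{\ell\log\bar A}\Big).$$

Substituting either value of $\ell$ proves the claim. $\square$

Since $H\le\log A$, this matches Theorem C.1. In terms of prediction cost alone, the trade-off takes a simple form.

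**Corollary C.1.** *Let $d\ge Ck$ and $Ck^3\le\bar T\le e^{k/64}$, with $k\ge C$. Among trees satisfying Assumptions C.1 and C.2 with $T\le\bar T$, the infimum of the roughness is*

$$\Theta\Big(\sqrt k+\frac{k}{\log\bar T}\Big).$$

*Proof.* For the lower bound, use $H\le\log\bar T$ and $D\le\bar T$ in Theorem C.1. For the upper bound, take $\bar A=\bar T^{1/4}$ and $\bar D=\bar T^{3/4}$ in Theorem C.3. $\square$

### C.5. Slope of the Gaussian Process Predictions

Rough weights would be harmless if neighbouring experts agreed. They cannot agree, because they are trained on disjoint sets of noisy targets. We make this precise in the Bayesian setting.

**Assumption C.3.** *The function $f$ is a centred GP with a locally Lipschitz kernel $\kappa$ and $\kappa(x,x)=s_f^2$. The targets are $y_i=f(x_i)+\epsilon_i$, with i.i.d. noise $\epsilon_i\sim\mathcal N(0,\sigma_n^2)$ independent of $f$. The inputs, the tree and the assignment of samples to leaves are fixed independently of $f$ and the noise. Each sample lies in one leaf, and each leaf holds at most $\bar N$ samples. The prediction is*

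$$\tilde\mu=\sum_mw_m\mu_m,$$

*where $\mu_m$ is the posterior mean of leaf $m$. The weights $w_m$ are locally Lipschitz, do not depend on the targets, and satisfy $|w_m|\le\Lambda\omega_m$ for some $\Lambda\ge1$.*

The mixture of experts has $w_m=\omega_m$ and $\Lambda=1$. The generalized product of experts has $w_m\propto\omega_m/\sigma_m^2$, where $\sigma_m^2$ is the posterior variance. It is covered with $\Lambda=1+\bar Ns_f^2/\sigma_n^2$, since $s_f^{-2}\le\sigma_m^{-2}\le s_f^{-2}+\bar N\sigma_n^{-2}$.

Expectations below also include $f$ and the noise. To exclude trivial predictors such as $\tilde\mu=0$, we require

$$\mathbb E\big(f(X)-\tilde\mu(X)\big)^2\le s_f^2/2.\tag{15}$$

**Theorem C.4.** *There is $c_*>0$, depending only on $\bar N$, $s_f/\sigma_n$ and $\Lambda$, with the following property. If Assumptions C.1 and C.3 and condition (15) hold, $\zeta\le c_*$, and $(1+H)\log D\le c_*k$, then*

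$$\mathbb E|\nabla\tilde\mu(X)|^2\ge\frac{c_*s_f^2k^2}{A(1+H)\log D}.$$

*Proof.* Write $\mu_m(x)=\langle\mathbf h_m(x),\mathbf y_m\rangle$, where $\mathbf y_m$ collects the targets of leaf $m$. The posterior variance is at most $s_f^2$ and contains the noise contribution $\sigma_n^2|\mathbf h_m|^2$. Hence $|\mathbf h_m|\le s_f/\sigma_n$. Define

$$G_m=|w_m\mathbf h_m|,\qquad\Gamma=\frac{\Lambda s_f}{\sigma_n},\qquad\lambda=\frac1{12\Lambda^2(1+\bar Ns_f^2/\sigma_n^2)},$$

so that $0\le G_m\le\Gamma\omega_m$.

We first bound the total size of the $G_m$ from below. The covariance of $\mathbf y_m$ has norm at most $\bar Ns_f^2+\sigma_n^2$. Minkowski's inequality therefore gives

$$\mathbb E\tilde\mu(X)^2\le(\bar Ns_f^2+\sigma_n^2)\,\mathbb E\Big(\sum_mG_m(X)\Big)^2\le(\bar Ns_f^2+\sigma_n^2)\,\Gamma\,\mathbb E\sum_mG_m(X).$$

By (15), the left side is at least $(1-2^{-1/2})^2s_f^2\ge s_f^2/12$. Thus $\mathbb E\sum_mG_m(X)\ge\lambda\Gamma$.

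Next apply Lemma C.3 with

$$t=\frac{18}\lambda,\qquad\theta=\frac{(2+\log(6/\lambda))\sqrt{a\ell}}{c_0k}.$$

For small enough $c_*$, this angle is admissible and $\zeta\le\lambda/6$. Then $W(\theta)\le\lambda/2$. Using (4) and $|s-s'|=s+s'-2\min\{s,s'\}$, we obtain

$$\theta\,\mathbb E\sum_m|\nabla G_m(X)|\ge2\lambda\Gamma-2\Gamma W(\theta)\ge\lambda\Gamma.$$

Finally, the noise variables are centred and independent, and each enters only one leaf. Writing $h_{m,i}$ for the entries of $\mathbf h_m$,

$$\mathbb E|\nabla\tilde\mu(X)|^2\ge\sigma_n^2\,\mathbb E\sum_{m,i}|\nabla(w_mh_{m,i})(X)|^2\ge\sigma_n^2\,\mathbb E\sum_m|\nabla G_m(X)|^2.$$

Almost everywhere on $\{\omega_m=0\}$ we have $\nabla G_m=0$. By the Cauchy–Schwarz inequality, the right side is thus at least

$$\frac{\sigma_n^2}{A}\Big(\mathbb E\sum_m|\nabla G_m(X)|\Big)^2\ge\frac{\lambda^2s_f^2}{A\theta^2}.$$

Inserting $\theta$ and decreasing $c_*$ if necessary completes the proof. $\square$

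For a LoG-GP, the resolution need not be assumed. Its routing can be realized with independent uniform variables $U_{i,j}$ on $(0,1)$. At a node of depth $j-1$ with gates $\xi$ and $1-\xi$, sample $i$ moves to the first child exactly when $U_{i,j}\le\xi(x_i)$. This includes the reassignment of samples when a leaf is divided.

**Lemma C.5.** *Let $x_1,\dots,x_N$ be independent draws from $\gamma$, with $N\ge2$, and fix an integer $h\ge1$. With probability at least $1-1/N$, the following holds for all binary trees of height at most $h$ with saturating linear gates. Every leaf that receives at most $\bar N$ samples has mass at most $(2\bar N+Chd\log N)/N$.*

*Proof.* Since $U_{i,j}\in(0,1)$, saturation does not affect the routing test. The set of points $(x,u_1,\dots,u_h)$ routed to a leaf is therefore an intersection of at most $h$ halfspaces, the $j$-th involving only $(x,u_j)$. Its probability is the mass of the leaf.

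Halfspaces in $\mathbb R^{d+1}$ have VC dimension $d+2$. By Sauer's lemma, these intersections have at most $\mathcal S=(2N+1)^{h(d+2)}$ traces on $2N$ points. Put $\varepsilon^2=4\log(4N\mathcal S)/N$. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-1/N$, the true and empirical probabilities of all these sets satisfy $P-P_N\le\varepsilon\sqrt P$. This implies $P\le2P_N+\varepsilon^2$. $\square$

**Corollary C.2.** *Fix $B\ge2$, $\bar N$, $s_f/\sigma_n$ and $\Lambda$. Grow a binary LoG-GP with saturating linear gates from $N$ independent standard Gaussian inputs in dimension $d\le\sqrt N$, subject to Assumption C.3. For large $N$, the following holds with probability at least $1-1/N$ over the inputs and routing. If the height and $A$ are at most $\log^BN$ and (15) holds, then*

$$\mathbb E|\nabla\tilde\mu(X)|^2\ge\frac{c's_f^2\log^2N}{A\,(\log\log N)^2},$$

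*where $c'>0$ depends only on the fixed parameters.*

*Proof.* By Lemma C.5, all leaves are light for $k=\frac13\log N$. Moreover, $D\le2\log^BN$ and $H\le B\log\log N$. Theorem C.4 therefore applies for large $N$. $\square$

A prediction evaluates every active leaf. Under these conditions, bounded slope thus requires prediction time $\Omega(\log^2N/(\log\log N)^2)$. With the $O(\log N)$ active leaves used in the analysis of Lederer et al. (2021), the mean square gradient already grows at least as $\log N/(\log\log N)^2$.

This growth is caused by the architecture. The constant $c'$ does not depend on the length scales. In contrast, the exact posterior mean $\mu$ of a squared exponential GP with length scales $l_i$ satisfies $\nabla\mu=\mathbb E[\nabla f\mid\mathbf y]$. Hence $\mathbb E|\nabla\mu(X)|^2\le s_f^2\sum_il_i^{-2}$ for every $N$, which is bounded when all $l_i$ are of order $\sqrt d$.

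## D. Discussion

For Gaussian inputs with $d\ge Ck$, Theorems C.1 and C.3 determine the least roughness of log-concave trees up to a constant, over the stated range of budgets. When the cost is polynomial in $k$, no choice of orientations, arities or gate profiles brings the roughness below order $k/\log k$.

The results have three limits. First, we prove no matching upper bound for the slope in Theorem C.4, and Theorem C.2 is matched only up to the factor $\sqrt{(1+H)\log D}$. Second, the proof uses Gaussian inputs and the log-concavity of the weights at internal nodes. It does not cover the symmetric and periodic gates proposed by Lederer et al. (2021), or architectures in which different branches share an expert. Third, we have not optimized the constants, so the bounds describe scaling and do not predict errors on a particular data set.
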